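\documentclass[12pt]{article}
\usepackage[a4paper, total={7in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Rh}{R_{\mathrm h}}
\newcommand{\snr}{\mathsf A}
\newcommand{\Cobl}{C_{\mathrm{obl}}}
\newcommand{\Ccog}{C_{\mathrm{cog}}}
\newcommand{\E}{\mathsf E}
\newcommand{\J}{\mathsf J}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tY}{\tilde{\mathbf Y}}
\newcommand{\tZ}{\tilde{\mathbf Z}}

\begin{document}

\title{Message-Oblivious Assistance and Noisy Feedback\\ for the Gaussian Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  On the Gaussian channel, noiseless feedback makes a message-oblivious
  helper as useful as a message-cognizant one, when the helper describes
  the noise noncausally to both terminals at a positive rate of $\Rh$
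  nats. We study what remains of this gain when the feedback is corrupted
  by independent white Gaussian noise, unseen by the helper, whose
  variance is $w$ times that of the forward noise. For every $w>0$ the
  capacity lies strictly between the no-feedback capacity and the
  message-cognizant capacity. For fixed $w$ and $\Rh$, as the
  signal-to-noise ratio $\snr$ grows, the feedback gain is asymptotic to
  $(\sqrt{\rho^2+w}-\sqrt w)/\sqrt{\snr}$, where $\rho^2=1-e^{-2\Rh}$.
  For fixed $\snr$ and $\Rh$, the loss relative to noiseless feedback is
  of exact order $\sqrt w$ as $w\to0$, and the gain is of exact order
  $1/w$ as $w\to\infty$. The converses hold for all coding schemes,
  linear or not.
\end{abstract}

\section{Introduction}\label{sec:intro}

A helper that describes the noise of a Gaussian channel without knowing
the message raises the capacity by the rate of its description
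\cite{BLM,LM}. Lapidoth, Wang, and Yan \cite{LWY} showed that a helper
that knows the message does strictly better, and that noiseless feedback
closes the gap between the two. Their feedback scheme extracts from a
single output symbol a number of digits proportional to the blocklength,
so it cannot be run over a noisy link. We ask how far their result extends
to such links. Helpers with knowledge of the message or of the past inputs
are also studied in \cite{LWY2,KM,LS}. In other Gaussian problems the
effect of feedback noise varies: on the multiple-access channel some gain
always survives \cite{LW}, whereas on the broadcast channel a gain in
prelog can disappear \cite{GLSW}.

We scale the forward noise to unit variance. At time~$k$ the decoder
receives $Y_k$, and the encoder is fed back $\tilde Y_k$, where
\begin{equation}
  Y_k=X_k+Z_k,\qquad \tilde Y_k=Y_k+W_k .
\end{equation}
Here $\{Z_k\}$ are IID $\mathcal N(0,1)$ and $\{W_k\}$ are IID
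$\mathcal N(0,w)$, with $w>0$. The message $M$ is uniform over
$\{1,\dots,\lceil e^{nR}\rceil\}$, and $M$, $Z^n$, and $W^n$ are
independent. Logarithms are natural.

The helper observes only $Z^n$. Before transmission it gives the encoder
and the decoder a description $T=T(Z^n)$ that takes at most $e^{n\Rh}$
values, where $\Rh>0$. The encoder sends $X_k=x_k(M,T,\tilde Y^{k-1})$,
subject to
\begin{equation}\label{eq:power}
  \E\Big[\sum_{k=1}^n X_k^2\,\Big|\,M=m\Big]\le n\snr
  \qquad\text{for every } m,
\end{equation}
where $\snr>0$ is the signal-to-noise ratio (SNR). The decoder guesses $M$
from $(Y^n,T)$. The capacity $C_w$ is the supremum of the rates at which
the average probability of error can be made to vanish. Our converses use
\eqref{eq:power} only on average over the messages, and our schemes
satisfy it for every realization of the noises.

Define
\begin{equation}
  \rho=\sqrt{1-e^{-2\Rh}},\qquad S=1+\snr+2\rho\sqrt{\snr}.
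\end{equation}
The capacity without feedback \cite[Remark~5]{LM} and the capacity with
either noiseless feedback or a message-cognizant helper \cite{LWY} are,
respectively,
\begin{equation}
  \Cobl=\Rh+\tfrac12\log(1+\snr),\qquad \Ccog=\Rh+\tfrac12\log S .
\end{equation}
We know of no earlier bounds on $C_w$ other than
$\Cobl\le C_w\le\Ccog$.

At high SNR the gain from noiseless feedback is
$\Ccog-\Cobl=\rho/\sqrt{\snr}+O(1/\snr)$. Our first theorem determines
how much of it survives, for every help rate and every level of feedback
noise.

\begin{theorem}[High SNR]\label{thm:high}
  Fix $\Rh>0$ and $w>0$. As $\snr\to\infty$,
  \begin{equation}
    C_w=\Cobl+\frac{\sqrt{\rho^2+w}-\sqrt w}{\sqrt{\snr}}
        +O\big(\snr^{-2/3}\big).
  \end{equation}
\end{theorem}
\begin{proof}
  Sections~\ref{sec:ach} and~\ref{sec:conv} give lower and upper bounds on
  $C_w$ that hold for all parameters. Section~\ref{sec:high} shows that
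  they agree to this accuracy.
\end{proof}

The coefficient in Theorem~\ref{thm:high} has infinite slope at $w=0$. The
next theorem shows that this occurs at every SNR. The capacity is
continuous at $w=0$, but the loss is proportional to the standard
deviation of the feedback noise.

\begin{theorem}[Weak Feedback Noise]\label{thm:weak}
  Fix $\snr>0$ and $\Rh>0$, and let $\mu=\sqrt{\snr}/\rho$. Then
  \begin{equation}\label{eq:weak}
    \frac{1-e^{-\Ccog}}{\sqrt{S\,(1+\mu e^{-2\Ccog})}}
    \le\liminf_{w\downarrow0}\frac{\Ccog-C_w}{\sqrt w}
    \le\limsup_{w\downarrow0}\frac{\Ccog-C_w}{\sqrt w}
    \le\sqrt{\frac{1-e^{-2\Ccog}}{S}} .
  \end{equation}
\end{theorem}
\begin{proof}
  This is deduced from the same two bounds in Section~\ref{sec:weak}.
\end{proof}

The ratio of the two constants in \eqref{eq:weak} tends to one when either
$\snr$ or $\Rh$ grows with the other fixed. For $\snr=10$ and one bit of
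help per channel use, the constants are about $0.21$ and $0.24$.

Finally, every noisy link is worse than a noiseless one and better than
none.

\begin{theorem}[Arbitrary Feedback Noise]\label{thm:any}
  Fix $\snr>0$ and $\Rh>0$. There is a constant $\kappa>0$ such that, for
  every $w>0$,
  \begin{equation}
    C_w<\Ccog\qquad\text{and}\qquad
    \frac{\kappa}{1+w}\le C_w-\Cobl\le\frac1{4w}.
  \end{equation}
\end{theorem}
\begin{proof}
  The two upper bounds are proved in Section~\ref{sec:any}. The lower
  bound needs a different scheme, which is given in
  Section~\ref{sec:linear}.
\end{proof}

We do not determine $C_w$ exactly at finite SNR, nor do we close the gap
between the constants in \eqref{eq:weak}.

\section{Achievability}\label{sec:ach}

\begin{proposition}\label{prop:ach}
  For all $\beta\in[0,\rho^2]$ and $v\in[0,\snr]$,
  \begin{equation}\label{eq:ach}
    C_w\ge\Rh+\frac12\log\min\Big\{1+\snr+2\sqrt{\beta(\snr-v)},\;\;
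    1-\rho^2+v\Big(1+\frac{\rho^2-\beta}{w}\Big)\Big\}.
  \end{equation}
\end{proposition}

\subsection{In Outline}

We keep two ideas from \cite{LWY}. If the helper and the encoder share an
index, then the helper can select, among the codewords for that index, one
that is aligned with the noise. And a description of past noise can serve
as the shared index.

Over a noisy link the encoder cannot compute such a description by itself.
We therefore work in blocks and split the help in two. One part aligns a
codeword with the current noise, with squared correlation $\beta$. The
other is a bin index for a quantization of the remaining noise. With this
bin index and the feedback, the encoder recovers the quantization. Part of
the quantization index is then sent on the aligned codeword of the next
block. The decoder uses it to subtract the quantized noise, and this
uncovers a codeword of power $v$ that carries the message.

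The scheme pays twice. The power $v$ is not aligned with the noise, and
the binning lowers the squared correlation from $\rho^2$ to $\beta$. For
small $w$, the product $v(\rho^2-\beta)$ must be of order $w$, which
explains the square root in Theorem~\ref{thm:weak}.

The block structure is in the spirit of \cite{CL,CEG}, and the binning is
that of Wyner and Ziv \cite{WZ}, used as in \cite{AC} to create common
randomness. Related cooperation on a description of past states appears
in \cite{LSY}.

\subsection{A Geometric Analysis}\label{sec:geom}

By a \emph{random direction} we mean a vector that is uniform on the unit
sphere of $\mathbb R^n$. By the \emph{correlation} of two vectors we mean
the cosine of their angle. Limits of random quantities are in probability,
as $n\to\infty$.

For $0<\tau<1$, a random direction has correlation at least $\tau$ with a
given nonzero vector with probability $(1-\tau^2)^{n/2}e^{o(n)}$
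\cite{Shannon}. This has two standard consequences.

\begin{description}
\item[Covering.] Let $r>0$. Among $e^{nr+o(n)}$ independent random
  directions, the largest correlation with an independent nonzero vector
  tends to $\sqrt{1-e^{-2r}}$.
\item[Packing.] Suppose that the correlation between an observation and
  the correct codeword tends to $\tau\in(0,1)$. Suppose also that there
  are at most $e^{nr+o(n)}$ competing codewords and that, outside an event
  of vanishing probability, the conditional law of each, given the
  observation, is at most twice the uniform law. If
  $r<-\frac12\log(1-\tau^2)$ then, by the union bound, maximum-correlation
  decoding succeeds with probability tending to one.
\end{description}

\paragraph{Parameters.}
By continuity it suffices to treat $0<\beta<\rho^2$ and $0<v<\snr$. Fix
$0<Q<\snr-v$, and put
\begin{equation}
  c=\sqrt{Q/\beta},\qquad S'=1+Q+v+2\sqrt{\beta Q},
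\end{equation}
\begin{equation}
  D^*=e^{-2\Rh}\max\Big\{\frac{w}{\rho^2-\beta+w},\;
  \frac{v}{S'-e^{-2\Rh}}\Big\}.
\end{equation}
Both fractions are smaller than one, so we can fix $D$ with
$D^*<D<e^{-2\Rh}$. Note that $e^{-2\Rh}<1-\beta$. The condition $D>D^*$ is
equivalent to
\begin{equation}
  -\tfrac12\log D-\Rh<\tfrac12\log\min\Big\{\frac{1-\beta+w}{D+w},\;
  \frac{S'}{D+v}\Big\}.
\end{equation}
The left-hand side is positive. We can therefore write it as $r_K+r_L$,
with $r_K,r_L>0$ and
\begin{equation}\label{eq:rates}
  r_K+r_L<\tfrac12\log\frac{1-\beta+w}{D+w},\qquad
  r_K<\tfrac12\log\frac{S'}{1-\beta+v},\qquad
  r_L<\tfrac12\log\frac{1-\beta+v}{D+v}.
\end{equation}
Let $r=-\frac12\log(1-\beta)$ and $r'=\Rh-r>0$. Then
\begin{equation}\label{eq:quantrate}
  r'+r_K+r_L=\tfrac12\log\frac{1-\beta}{D}.
\end{equation}
Finally, fix $0<R<\frac12\log(1+v/D)$.

\paragraph{Codebooks.}
We use $B+1$ blocks of length $n$. For each block $b$ we draw independent
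random directions
\begin{equation*}
  \vv a_b(k,t),\qquad \vv q_b(t',k,\ell),\qquad \vv x_b(m),
\end{equation*}
where $t$, $t'$, $k$, $\ell$, and $m$ take $\lfloor e^{nr}\rfloor$,
$\lfloor e^{nr'}\rfloor$, $\lfloor e^{nr_K}\rfloor$,
$\lfloor e^{nr_L}\rfloor$, and $\lceil e^{nR}\rceil$ values. The messages
are $M_1,\dots,M_B$. We set $M_{B+1}=1$ and $K_0=1$.

\paragraph{Helper.}
For $b=1,\dots,B+1$ in turn, the helper lets $T_b$ maximize
$\ip{\vv a_b(K_{b-1},t)}{\vv Z_b}$ over $t$, and sets
\begin{equation}
  \vv U_b=\sqrt{n\beta}\;\vv a_b(K_{b-1},T_b),\qquad
  \vv N_b=\vv Z_b-\vv U_b .
\end{equation}
It then lets $(T'_b,K_b,L_b)$ maximize
$\ip{\vv q_b(t',k,\ell)}{\vv N_b}$, and sets
\begin{equation}
  \vv U'_b=\sqrt{n(1-\beta-D)}\;\vv q_b(T'_b,K_b,L_b),\qquad
  \vv N'_b=\vv N_b-\vv U'_b .
\end{equation}
The help consists of the pairs $(T_b,T'_b)$. It depends only on the
forward noise, and its rate is at most $r+r'=\Rh$. By covering and
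\eqref{eq:quantrate},
\begin{equation}\label{eq:limits}
  \tfrac1n\ip{\vv U_b}{\vv N_b}\to0,\qquad
  \tfrac1n\|\vv N_b\|^2\to1-\beta,\qquad
  \tfrac1n\ip{\vv U'_b}{\vv N'_b}\to0,\qquad
  \tfrac1n\|\vv N'_b\|^2\to D .
\end{equation}

\paragraph{Encoder.}
At the start of block $b$ the encoder has an estimate of $K_{b-1}$, and
hence of $\vv U_b$. Using this estimate, it sends
\begin{equation}
  \vv X_b=c\,\vv U_b+\vv V_b,\qquad \vv V_b=\sqrt{nv}\;\vv x_b(M_b),
\end{equation}
unless this vector has energy above $n\snr$, in which case it sends zero.
After the block it forms
\begin{equation*}
  \tY_b-\vv X_b-\vv U_b=\vv N_b+\vv W_b
\end{equation*}
and estimates $(K_b,L_b)$ by maximum correlation among the vectors
$\vv q_b(T'_b,\cdot,\cdot)$.

\paragraph{Decoder.}
The decoder uses maximum correlation three times.
\begin{enumerate}
\item For $b=2,\dots,B+1$, it decodes $K_{b-1}$ from
  $\vv Y_b=(1+c)\vv U_b+\vv N_b+\vv V_b$, among the vectors
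  $\vv a_b(\cdot,T_b)$.
\item For $b\le B$, it decodes $L_b$ from
  $\vv Y_b-(1+c)\vv U_b=\vv N_b+\vv V_b$, among the vectors
  $\vv q_b(T'_b,K_b,\cdot)$.
\item For $b\le B$, it subtracts $\vv U'_b$ and decodes $M_b$ from
  $\vv N'_b+\vv V_b$.
\end{enumerate}

\paragraph{Probability of error.}
Consider the ideal system in which every step is supplied with the correct
outcomes of the earlier steps and no input is replaced by zero. The actual
system agrees with it unless, in the ideal system, some decision is wrong
or some $\vv X_b$ has energy above $n\snr$. It suffices to show that each
of these finitely many events has vanishing probability.

The vectors $\vv V_b$ and $\vv W_b$ are isotropic, independent of each
other, and independent of all that the helper computes. Their inner
products with each other and with the vectors in \eqref{eq:limits} are
thus $o(n)$. In particular $\frac1n\|\vv X_b\|^2\to Q+v<\snr$ and
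$\frac1n\|\vv Y_b\|^2\to S'$. By \eqref{eq:limits}, the limiting
correlation $\tau$ with the correct codeword is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
  Decision & Observation & $1-\tau^2$ & Rate\\ \hline
  $(K_b,L_b)$ at the encoder & $\vv N_b+\vv W_b$
     & $(D+w)/(1-\beta+w)$ & $r_K+r_L$\\
  $K_{b-1}$ at the decoder & $\vv Y_b$ & $(1-\beta+v)/S'$ & $r_K$\\
  $L_b$ at the decoder & $\vv N_b+\vv V_b$ & $(D+v)/(1-\beta+v)$ & $r_L$\\
  $M_b$ at the decoder & $\vv N'_b+\vv V_b$ & $D/(D+v)$ & $R$
\end{tabular}
\end{center}
By \eqref{eq:rates} and the choice of $R$, each rate is below
$-\frac12\log(1-\tau^2)$.

It remains to check the hypothesis on the competitors. In the second and
fourth rows they are random directions independent of the observation. For
the first and third rows, condition on $\vv N_b$, $\vv V_b$, $\vv W_b$,
the winning index, and the winning vector. Each other vector of the
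codebook $\vv q_b$ is then a random direction conditioned on having a
smaller correlation with $\vv N_b$ than the winner. When the winning
correlation is positive, as it is with probability tending to one, this
condition has probability at least $1/2$. The conditional law is then at
most twice the uniform law. Packing therefore applies to all four rows.

Consequently some deterministic codebooks achieve the rate $RB/(B+1)$.
Letting $B\to\infty$ and $D\downarrow D^*$ gives
\begin{equation}
  e^{2C_w}\ge1+\frac v{D^*}
  =e^{2\Rh}\min\Big\{S',\;
    1-\rho^2+v\Big(1+\frac{\rho^2-\beta}{w}\Big)\Big\}.
\end{equation}
Letting $Q\uparrow\snr-v$ proves Proposition~\ref{prop:ach}.

\section{Converse}\label{sec:conv}

The converse attaches three numbers to a code. Two of them play the roles
of $\beta$ and $v$ above. The third, $\iota$, measures how much of the
feedback noise leaks into the channel output.

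\begin{proposition}\label{prop:conv}
  For all $\snr,\Rh,w>0$ there exist $\beta\in[0,\rho^2]$,
  $v\in[0,\snr]$, and $\iota\ge0$ such that, with
  \begin{equation}\label{eq:etagamma}
    \eta=\Rh+\tfrac12\log(1-\beta+w),\qquad
    \gamma(\theta)=\sqrt{1-e^{-2\eta}}+\sqrt{2\iota\,(1+1/\theta)},
  \end{equation}
  the following hold:
  \begin{align}
    C_w&\le\Rh-\iota
      +\tfrac12\log\Big(1+\snr+2\sqrt{\beta(\snr-v)}\Big),\label{eq:A}\\
    C_w&\le\Rh
      +\tfrac12\log\Big(1-\beta+v\Big(1+\frac{1-\beta}{w}\Big)\Big),
      \label{eq:B}\\
    C_w&\le\eta+\iota+\frac{\theta_0}2
      +\frac{\theta-\theta_0}2\,\gamma(\theta_0)^2
      +\log\Big(1+\gamma(\theta)\sqrt{v/w}\Big)
      \quad\text{for all }0<\theta_0\le\theta.\label{eq:C}
  \end{align}
\end{proposition}

Bound \eqref{eq:A} refines the converse of \cite{LWY}. The correction
$\iota$ is of the kind that Li and Elia \cite{LE} isolate for channels
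with noisy feedback. The main step is \eqref{eq:C}. It shows that, given
the message and the help, the output law has small Fisher information, so
that a weak message-dependent signal cannot carry much information.

\subsection{The Parameters of a Code}

Fix a code of blocklength $n$, and write $n$-tuples in boldface. We prove
\eqref{eq:A}--\eqref{eq:C} with $C_w$ replaced by
$\frac1nI(M;\vv Y|T)$ and with parameters that depend on the code. This
suffices. Indeed, $M$ is independent of $T$, so by Fano's inequality there
is a sequence of codes with $\liminf\frac1nI(M;\vv Y|T)\ge C_w$. The
parameters are bounded ($\iota$ by \eqref{eq:A}), so they converge along a
subsequence, and the right-hand sides are continuous in them.

Let $\tZ=\vv Z+\vv W=\tY-\vv X$ and $\Omega=(M,T)$. By induction, $X_k$ is
a function of $(\Omega,\tilde Z^{k-1})$. Given $\Omega$, the map
$\tZ\mapsto\tY$ thus shifts each coordinate by a function of the earlier
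ones, and so it is a bijection that preserves Lebesgue measure. The same
holds for $\vv Z\mapsto\vv Y$ given $(\Omega,\vv W)$. Hence
\begin{equation}\label{eq:volume}
  h(\tY|\Omega)=h(\tZ|T),\qquad
  h(\tY|\Omega,\vv W)=h(\vv Y|\Omega,\vv W)=h(\vv Z|T).
\end{equation}
Since $H(T)\le n\Rh$,
\begin{equation}\label{eq:hZ}
  h(\vv Z|T)\ge\frac n2\log(2\pi e)-n\Rh .
\end{equation}
The differential entropies below are finite, by \eqref{eq:hZ} and the
finiteness of second moments.

Define
\begin{equation}
  U_k=\E[Z_k|T,\tilde Z^{k-1}],\qquad
  \bar X_k=\E[X_k|T,\tilde Z^{k-1}],\qquad \vv V=\vv X-\bar{\vv X},
\end{equation}
and
\begin{equation}
  \beta=\tfrac1n\E\|\vv U\|^2,\qquad v=\tfrac1n\E\|\vv V\|^2,\qquad
  \iota=\tfrac1nI(\vv W;\vv Y|\Omega).
\end{equation}
Because $M$ is independent of $(\vv Z,\vv W)$, the variable $\bar X_k$ is
the average of $X_k$ over the messages. Thus
\begin{equation}\label{eq:orth}
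  \E[\vv V|\vv Z,\vv W]=\vv 0,\qquad
  \tfrac1n\E\|\bar{\vv X}\|^2\le\snr-v .
\end{equation}

The errors $Z_k-U_k$ have average power $1-\beta$. Since $\vv W$ is
independent of $(\vv Z,T)$,
\begin{equation}
  h(\vv Z|T)=\sum_{k=1}^n h(Z_k|T,Z^{k-1},W^{k-1})
  \le\sum_{k=1}^n h(Z_k-U_k)\le\frac n2\log\big(2\pi e(1-\beta)\big).
\end{equation}
Together with \eqref{eq:hZ}, this gives $\beta\le\rho^2$. Likewise,
\begin{equation}
  h(\tZ|T)\le\sum_{k=1}^n h(\tilde Z_k-U_k)
  \le\frac n2\log\big(2\pi e(1-\beta+w)\big).
\end{equation}
By \eqref{eq:volume} and \eqref{eq:hZ}, we conclude that
\begin{align}
  I(\vv W;\tY|\Omega)&=h(\tZ|T)-h(\vv Z|T)\le n\eta,\label{eq:eta}\\
  I(M;\vv Y|T)&=h(\vv Y|T)-h(\vv Z|T)-n\iota.\label{eq:rate}
\end{align}

\subsection{Two Second-Moment Bounds}

By \eqref{eq:orth} and the Cauchy--Schwarz inequality,
\begin{equation}
  \E\ip{\vv X}{\vv Z}=\E\ip{\bar{\vv X}}{\vv Z}
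  =\E\ip{\bar{\vv X}}{\vv U}\le n\sqrt{\beta(\snr-v)} .
\end{equation}
The output power is therefore at most $1+\snr+2\sqrt{\beta(\snr-v)}$.
Bounding $h(\vv Y|T)$ in \eqref{eq:rate} by the Gaussian entropy and using
\eqref{eq:hZ} gives \eqref{eq:A}.

For \eqref{eq:B}, we reveal $\tZ$ to the decoder. It is independent of $M$
given $T$, and $\vv X$ is a function of $(M,T,\tZ)$, so
\begin{equation}\label{eq:genie}
  I(M;\vv Y|T)\le I(M;\vv Y|T,\tZ)=h(\vv Y|T,\tZ)-h(\vv Z|T,\tZ).
\end{equation}
The estimate
$\hat{\vv Z}=\vv U+\frac{1-\beta}{1-\beta+w}(\tZ-\vv U)$ of $\vv Z$ has
mean squared error $w(1-\beta)/(1-\beta+w)$ per symbol. By
\eqref{eq:orth}, its error is orthogonal to $\vv V$. Both $\bar{\vv X}$
and $\hat{\vv Z}$ are functions of $(T,\tZ)$, so
\begin{equation}
  h(\vv Y|T,\tZ)\le h(\vv V+\vv Z-\hat{\vv Z})
  \le\frac n2\log\Big(2\pi e\Big(v+\frac{w(1-\beta)}{1-\beta+w}\Big)\Big).
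\end{equation}
Moreover, by \eqref{eq:eta},
\begin{equation}
  h(\vv Z|T,\tZ)=h(\vv Z|T)+h(\vv W)-h(\tZ|T)
  \ge\frac n2\log(2\pi e w)-n\eta .
\end{equation}
Substituting the last two bounds in \eqref{eq:genie} gives \eqref{eq:B}.

\subsection{A Fisher-Information Bound}

Let $\vv G\sim\mathcal N(\vv 0,\mathsf I_n)$ be independent of everything
else. For $s>0$, define $\tY_s=\tY+\sqrt s\,\vv G$ and
\begin{equation}
  g(s)=\tfrac1n\big(h(\tY_s|\Omega)-h(\tY|\Omega)\big)
      =\tfrac1nI(\vv G;\tY_s|\Omega),\qquad
  \J(s)=\frac1{ns}\,\E\big\|\E[\vv G|\tY_s,\Omega]\big\|^2 .
\end{equation}
Thus $\J(s)$ is the Fisher information per symbol of $\tY_s$ given
$\Omega$.

\paragraph{Step 1: the rate in terms of $g$.}
Given $(\vv Z,\vv W)$, the vector $\tY_s$ is a known shift of
$\vv V+\sqrt s\,\vv G$. Hence
\begin{equation}\label{eq:smoothrate}
  I(M;\tY_s|T)\le I(M;\tY_s|\vv Z,\vv W)
  \le\frac n2\log\Big(1+\frac vs\Big).
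\end{equation}
Since $\vv W$ is independent of $\Omega$, we have
$I(\vv W;\vv Y|T)\le I(\vv W;\vv Y,M|T)=n\iota$. Therefore
\begin{equation}
  h(\vv Y|T)\le h(\vv Y|T,\vv W)+n\iota
  =h(\tY_s|T,\vv W,\vv G)+n\iota\le h(\tY_s|T)+n\iota .
\end{equation}
It follows from \eqref{eq:rate} and \eqref{eq:volume} that
\begin{equation}
  I(M;\vv Y|T)\le h(\tY_s|T)-h(\vv Z|T)
  =I(M;\tY_s|T)+ng(s)+h(\tZ|T)-h(\vv Z|T).
\end{equation}
With \eqref{eq:smoothrate} and \eqref{eq:eta}, this gives
\begin{equation}\label{eq:step1}
  \tfrac1nI(M;\vv Y|T)\le\eta+g(s)+\tfrac12\log\Big(1+\frac vs\Big)
  \qquad\text{for all }s>0 .
\end{equation}

\paragraph{Step 2: comparing $\vv G$ with the feedback noise.}
We claim that, for every $\theta>0$,
\begin{equation}\label{eq:step2}
  g(\theta w)\le\iota+\frac\theta2,\qquad
  \J(\theta w)\le\frac{\gamma(\theta)^2}{w}.
\end{equation}
If $\vv W$ were independent of $\vv Y$ given $\Omega$, then $\vv W$ and
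$\vv G$ would yield the same score function for $\tY_s$. We control the
discrepancy by a rotation. Put $s=\theta w$ and
\begin{equation}
  \boldsymbol\Sigma=\vv W+\sqrt s\,\vv G,\qquad
  \boldsymbol\Delta=\frac{\vv G-\sqrt\theta\,\vv W/\sqrt w}{\sqrt{1+\theta}} .
\end{equation}
Then $\tY_s=\vv Y+\boldsymbol\Sigma$, and $\boldsymbol\Delta$ is a
standard Gaussian vector independent of $(\boldsymbol\Sigma,\Omega)$. Each
of the pairs $(\vv G,\boldsymbol\Sigma)$ and
$(\boldsymbol\Delta,\boldsymbol\Sigma)$ determines and is determined by
$(\vv G,\vv W)$, and $I(\vv G,\vv W;\vv Y|\Omega)=n\iota$. Consequently
\begin{equation}
  ng(s)\le I(\vv G;\boldsymbol\Sigma,\vv Y|\Omega)
  =I(\vv G;\boldsymbol\Sigma)+I(\vv G;\vv Y|\boldsymbol\Sigma,\Omega)
  \le\frac n2\log(1+\theta)+n\iota,
\end{equation}
which proves the first claim. In the same way,
\begin{equation}\label{eq:IDelta}
  I(\boldsymbol\Delta;\tY_s,\Omega)
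  \le I(\boldsymbol\Delta;\vv Y,\boldsymbol\Sigma,\Omega)
  =I(\boldsymbol\Delta;\vv Y|\boldsymbol\Sigma,\Omega)\le n\iota .
\end{equation}
By data processing and \eqref{eq:eta},
\begin{equation}\label{eq:IW}
  I(\vv W;\tY_s,\Omega)\le I(\vv W;\tY|\Omega)\le n\eta .
\end{equation}

If a standard Gaussian $n$-vector has mutual information at most $n\alpha$
with an observation, then its mean squared estimation error is at least
$ne^{-2\alpha}$, by the Gaussian rate-distortion bound. Its conditional
mean therefore has second moment at most $n(1-e^{-2\alpha})$. We apply
this to $\vv W/\sqrt w$ and to $\boldsymbol\Delta$ in the identity
\begin{equation}
  \frac{\vv G}{\sqrt\theta}
  =\frac{\vv W}{\sqrt w}+\sqrt{1+1/\theta}\;\boldsymbol\Delta .
\end{equation}
Taking conditional means given $(\tY_s,\Omega)$ and using
\eqref{eq:IDelta}, \eqref{eq:IW}, and the triangle inequality in $L^2$, we
obtain
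\begin{equation}
  \sqrt{w\J(s)}\le\sqrt{1-e^{-2\eta}}
  +\sqrt{(1+1/\theta)(1-e^{-2\iota})}\le\gamma(\theta).
\end{equation}
This proves the second claim.

\paragraph{Step 3: passing to larger scales.}
De Bruijn's identity and Stam's inequality \cite{Stam,DCT} state that, for
$s,s'>0$,
\begin{equation}\label{eq:stam}
  g'(s)=\tfrac12\J(s),\qquad
  \J(s+s')\le\frac{\J(s)}{1+s'\J(s)} .
\end{equation}
They hold for each of the finitely many values of $\Omega$, and they
survive averaging because $x\mapsto x/(1+s'x)$ is concave. In particular,
$\J$ is nonincreasing. Integrating \eqref{eq:stam} from $\theta_0w$ to
$\theta w$, and from there to $\theta w+s'$, we obtain from
\eqref{eq:step2}
\begin{equation}
  g(\theta w+s')\le\iota+\frac{\theta_0}2
  +\frac{\theta-\theta_0}2\,\gamma(\theta_0)^2
  +\tfrac12\log\Big(1+\frac{s'\gamma(\theta)^2}{w}\Big).
\end{equation}
We substitute this in \eqref{eq:step1} with $s=\theta w+s'$, and bound
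$v/s$ by $v/s'$. Since
\begin{equation}
  \inf_{s'>0}\Big(1+\frac v{s'}\Big)\Big(1+\frac{s'\gamma(\theta)^2}{w}\Big)
  =\Big(1+\gamma(\theta)\sqrt{v/w}\Big)^2,
\end{equation}
inequality \eqref{eq:C} follows. This completes the proof of
Proposition~\ref{prop:conv}.

\section{Comparing the Bounds}\label{sec:compare}

Throughout this section we write $\delta=\rho^2-\beta$. In this notation,
\begin{equation}\label{eq:etadelta}
  e^{2\eta}-1=e^{2\Rh}(\delta+w).
\end{equation}

\subsection{High SNR}\label{sec:high}

We prove Theorem~\ref{thm:high}. The implied constants depend only on
$\Rh$ and $w$. Let $\rho_w=\sqrt{\rho^2+w}-\sqrt w$. For
$\delta\in[0,\rho^2]$,
\begin{equation}\label{eq:max}
  (\rho^2-\delta)\Big(1-\frac w{w+\delta}\Big)
  =\rho^2+2w-(w+\delta)-\frac{w(\rho^2+w)}{w+\delta}\le\rho_w^2,
\end{equation}
with equality at $\delta=\sqrt{w(\rho^2+w)}-w$, which lies in
$(0,\rho^2)$.

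For the lower bound, take this $\delta$ and
$v=(1+\sqrt{\snr})^2\,w/(w+\delta)$, which is below $\snr$ for large
$\snr$. The second term of the minimum in \eqref{eq:ach} then exceeds
$(1+\sqrt{\snr})^2$, and hence exceeds the first. Since
$\beta(\snr-v)=\snr\rho_w^2+O(\sqrt{\snr})$, we obtain
\begin{equation}
  C_w\ge\Cobl+\frac{\rho_w}{\sqrt{\snr}}+O(1/\snr).
\end{equation}

For the upper bound, let $\beta$, $v$, and $\iota$ be as in
Proposition~\ref{prop:conv}. Since $C_w\ge\Cobl$, bound \eqref{eq:A} gives
\begin{equation}\label{eq:highA}
  \iota\le\frac1{\sqrt{\snr}},\qquad
  C_w-\Cobl\le\frac{\sqrt{\beta(1-v/\snr)}}{\sqrt{\snr}} .
\end{equation}
Choose $\theta_0=\theta=\snr^{-1/6}$. Then $e^\eta=O(1)$ and, by
\eqref{eq:etagamma} and \eqref{eq:etadelta},
\begin{equation}
  e^\eta\gamma(\theta)=e^{\Rh}\sqrt{\delta+w}+O(\snr^{-1/6}).
\end{equation}
Exponentiating \eqref{eq:C} and using $C_w\ge\Rh+\frac12\log\snr$ yields
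\begin{equation}
  e^{\Rh}\sqrt{\snr}\le\big(1+O(\snr^{-1/6})\big)
  \Big(e^\eta+e^\eta\gamma(\theta)\sqrt{v/w}\Big).
\end{equation}
We divide by $e^{\Rh}\sqrt{\snr}$ and recall that $v\le\snr$, to conclude
that
\begin{equation}
  \frac v{\snr}\ge\frac w{w+\delta}-O(\snr^{-1/6}).
\end{equation}
By \eqref{eq:max}, $\beta(1-v/\snr)\le\rho_w^2+O(\snr^{-1/6})$. As
$\rho_w>0$, \eqref{eq:highA} now gives
$C_w-\Cobl\le\rho_w/\sqrt{\snr}+O(\snr^{-2/3})$.

\subsection{Weak Feedback Noise}\label{sec:weak}

We prove Theorem~\ref{thm:weak}. Let $\Lambda=\Ccog-C_w$ and
$\lambda=\rho+\sqrt{\snr}$, so that $S=1-\rho^2+\lambda^2$.

In \eqref{eq:ach}, take $\delta=\lambda\sqrt w/\mu$ and
$v=\mu\lambda\sqrt w$, which are admissible for small $w$. The second term
of the minimum equals $S+v$. The first equals
\begin{equation*}
  S-\mu\delta-v/\mu+O(w)=S-2\lambda\sqrt w+O(w).
\end{equation*}
Hence
\begin{equation}\label{eq:Lup}
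  \Lambda\le\frac{\lambda}{S}\sqrt w+O(w).
\end{equation}
Since $\lambda^2/S=1-e^{-2\Ccog}$, this is the upper bound in
\eqref{eq:weak}.

Now let $\beta$, $v$, and $\iota$ be as in Proposition~\ref{prop:conv}. By
the inequality of the arithmetic and geometric means,
\begin{equation}
  2\sqrt{\beta(\snr-v)}\le\mu\beta+\frac{\snr-v}\mu
  =2\rho\sqrt{\snr}-\mu\delta-\frac v\mu .
\end{equation}
Bound \eqref{eq:A} and $\log(1-x)\le-x$ thus give
\begin{equation}\label{eq:Llow}
  2\Lambda\ge2\iota+\frac{\mu\delta}S+\frac v{\mu S}.
\end{equation}
By \eqref{eq:Lup}, $\iota$ and $\delta$ tend to zero with $w$. So do
$\eta$ and, for fixed $\theta_0$, $\gamma(\theta_0)$. Fix $\theta$.
Letting first $w\downarrow0$ and then $\theta_0\downarrow0$ in
\eqref{eq:C}, we obtain
\begin{equation}\label{eq:product}
  \liminf_{w\downarrow0}\gamma(\theta)\sqrt{v/w}\ge e^{\Ccog}-1 .
\end{equation}

By \eqref{eq:etadelta}, $1-e^{-2\eta}\le e^{2\Rh}(\delta+w)$. Since
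$e^{2\Rh}S=e^{2\Ccog}$, the Cauchy--Schwarz inequality gives
\begin{equation}
  \gamma(\theta)^2\le\Big(\frac{e^{2\Ccog}}\mu+1+\frac1\theta\Big)
  \Big(\frac{\mu(\delta+w)}S+2\iota\Big).
\end{equation}
Combining this with \eqref{eq:Llow},
\begin{equation}
  2\Lambda+\frac{\mu w}S
  \ge\frac{\mu\,\gamma(\theta)^2}{e^{2\Ccog}+\mu(1+1/\theta)}+\frac v{\mu S}
  \ge\frac{2\gamma(\theta)\sqrt v}
          {\sqrt{S\big(e^{2\Ccog}+\mu(1+1/\theta)\big)}} .
\end{equation}
We divide by $2\sqrt w$, apply \eqref{eq:product}, and let
$\theta\to\infty$. This gives the lower bound in \eqref{eq:weak}.

\subsection{Arbitrary Feedback Noise}\label{sec:any}

We prove the upper bounds in Theorem~\ref{thm:any}. The right-hand side of
\eqref{eq:A} is smaller than $\Ccog$ unless $\beta=\rho^2$, $v=0$, and
$\iota=0$. In that case the right-hand side of \eqref{eq:B} is zero. Thus
$C_w<\Ccog$.

Next, \eqref{eq:A} and \eqref{eq:B} imply, respectively,
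\begin{equation}
  e^{2(C_w-\Rh)}\le1+\snr+\beta+(\snr-v),\qquad
  e^{2(C_w-\Rh)}\le1-\beta+v+\frac{\snr}w .
\end{equation}
Averaging the two gives $e^{2(C_w-\Rh)}\le1+\snr+\snr/(2w)$. Therefore
$C_w-\Cobl\le\frac12\log\big(1+\frac1{2w}\big)\le\frac1{4w}$.

\section{A Linear Scheme for an Arbitrarily Noisy Link}\label{sec:linear}

It remains to prove the lower bound in Theorem~\ref{thm:any}. Here the
encoder decodes nothing from the feedback. The helper makes the noises in
two blocks appear correlated, and the encoder adds to its second block a
small multiple $\epsilon$ of its observation of the first noise. The
benefit is of first order in $\epsilon$ and the cost is of second order.
Small linear uses of noisy feedback play a similar role in \cite{LW}.

Fix $0<\tau<\min\{\snr,\rho\}$ and let $r=-\frac14\log(1-\tau^2)<\Rh$.
Fix $\theta\in(0,1)$, not depending on $w$, so small that
\begin{equation}\label{eq:thetasmall}
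  \tau+4\theta<\snr,\qquad \frac\theta{1-\tau^2}<\frac\tau{1+\snr},
\end{equation}
and put $\epsilon=\theta/(1+w)$.

We use two blocks of length $n$. Draw $\lfloor e^{2nr}\rfloor$ independent
Haar-distributed orthogonal matrices. The helper names the matrix
$\mathsf O$ among them that maximizes $\ip{\mathsf O\vv Z_1}{\vv Z_2}$. By
covering, $\frac1n\ip{\mathsf O\vv Z_1}{\vv Z_2}\to\tau$. The encoder
sends
\begin{equation}
  \vv X_1=\vv V_1,\qquad
  \vv X_2=\mathsf O\big(\vv V_2+\epsilon(\vv Z_1+\vv W_1)\big),
\end{equation}
where $(\vv V_1,\vv V_2)$ carries the message. The decoder forms
$\vv Y_1=\vv V_1+\vv N_1$ and
$\mathsf O^{\mathsf T}\vv Y_2=\vv V_2+\vv N_2$, where
\begin{equation}
  \vv N_1=\vv Z_1,\qquad
  \vv N_2=\mathsf O^{\mathsf T}\vv Z_2+\epsilon(\vv Z_1+\vv W_1).
\end{equation}
These two vectors are independent of the message and of its codebooks.
Their Gram matrix, divided by $n$, tends to
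\begin{equation}
  \mathsf K=\begin{pmatrix}1&\tau+\epsilon\\
    \tau+\epsilon&1+2\epsilon\tau+\epsilon^2(1+w)\end{pmatrix},
  \qquad \det\mathsf K=1-\tau^2+\epsilon^2w .
\end{equation}
The row sums of $\mathsf K$ are at most $1+\tau+4\theta$. By
\eqref{eq:thetasmall}, its eigenvalues $\lambda_1,\lambda_2$ are therefore
below $\nu=1+\snr+\epsilon\tau$.

Along the $i$th eigenvector of $\mathsf K$ we use an independent codebook
of random directions, scaled to a power slightly below $\nu-\lambda_i$. By
packing, it supports rates arbitrarily close to
$\frac12\log(\nu/\lambda_i)$. The total input energy, divided by $n$,
tends to a limit slightly below
\begin{equation*}
  2\nu-\operatorname{tr}\mathsf K+\epsilon^2(1+w)=2\snr .
\end{equation*}
As in Section~\ref{sec:geom}, the encoder sends zero in the second block
on the unlikely event that the energy budget would be exceeded.

The unused help rate $\Rh-r$ is spent on one more channel use, by flash
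helping \cite{BLM,LM}. The helper divides $[-n,n]$ into
$\lfloor e^{2n(\Rh-r)}\rfloor$ equal cells and names the cell that
contains the noise sample. The encoder sends a point of $[0,1]$ from a
grid whose spacing is twice the cell width. This conveys
$2n(\Rh-r)-O(\log n)$ nats, with an error only if the noise sample lies
outside $[-n,n]$.

Altogether,
\begin{align}
  C_w&\ge\frac14\log\frac{\nu^2}{\det\mathsf K}+\Rh-r\\
  &=\Cobl+\frac12\log\Big(1+\frac{\epsilon\tau}{1+\snr}\Big)
     -\frac14\log\Big(1+\frac{\epsilon^2w}{1-\tau^2}\Big)\\
  &\ge\Cobl+\frac{\theta}{4(1+w)}
     \Big(\frac\tau{1+\snr}-\frac\theta{1-\tau^2}\Big),
\end{align}
where the last step uses $\log(1+x)\ge x/2$ for $0\le x\le1$,
$\log(1+x)\le x$, and $\epsilon w\le\theta$. By \eqref{eq:thetasmall} the
last factor is positive, and it does not depend on $w$. This completes the
proof of Theorem~\ref{thm:any}.

\end{document}
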